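# A Short Proof of the Secrecy of Permutation Ciphers under Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data that need both compression and encryption are usually compressed first. Kang and Liu showed that, for an i.i.d. source on a finite alphabet, the order can be reversed at no cost in rate if the cipher permutes the positions of the symbols. Their main theorem says that, for any given compression function of rate $R$ and any key rate $R_s>R$, some permutation cipher has exponentially small leakage given the type of the source sequence. The cipher may even be one that stores only one permutation per key bit. We prove this theorem with one use of Jensen's inequality and one average over the symmetric group. The proof needs no tail bound, no auxiliary parameter and no pairwise independence. For a given compression function with $M$ outputs and any number $N$ of keys, it yields a cipher whose leakage given the type is at most $\ln(1+(M-1)/N)$, at every block length. The resulting exponent $R_s-R$ is the best possible for a worst-case compression function when $0<R<R_s<H(X)$.

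## I. Introduction

The party that owns a piece of data is often not the party that compresses it. An owner who does not trust the network will encrypt the data before handing them over, and the network must then compress a ciphertext without the key.

To be precise, let $X^n$ be i.i.d. with distribution $P_X$ on a finite alphabet $\mathcal X$. Let the key $K$ be uniform on $\{1,\dots,N\}$ and independent of $X^n$. An eavesdropper sees the compressed ciphertext $Z\in\{1,\dots,M\}$. The compression rate and the key rate are
$$R=\frac1n\ln M,\qquad R_s=\frac1n\ln N .$$
Information is measured in nats. We write $P_{x^n}$ for the type (empirical distribution) of $x^n$, and $\mathcal T(x^n)$ for the set of sequences of that type.

In the conventional order, a rate-distortion code followed by a one-time pad gives perfect secrecy with $R_s=R$ [1]. Johnson *et al.* [2] studied the reversed order, combining a modulo-sum cipher with Wyner–Ziv coding. In general their scheme needs larger rates.

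In 2014, Kang and Liu [3] removed this loss with a cipher that permutes the coordinates of $X^n$. Such a cipher does not hide the type, whose entropy is at most $|\mathcal X|\ln(n+1)$. Their main theorem [3, Theorem 1] controls the remaining leakage. For any compression function, any $R_s>R$ and all large $n$, each of their two kinds of cipher can be chosen so that
$$I(X^n;Z\mid P_{X^n})\le e^{-n\mu} \tag{1}$$
for some $\mu>0$. Their proof has the following features:

1. *Case analysis:* one threshold separates the small preimages of the compression function from the others, and a second identifies the posterior probabilities that are nearly uniform. This leaves three error terms to balance.
2. *Tail bounds:* one cipher is treated with Chernoff bounds. The other is treated with Chebyshev's inequality and a pairwise independence result from [4].
3. *Exponent:* the value obtained is $\mu=(R_s-R)/7$.

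The proof given here has the following features:

1. *One inequality:* Jensen's inequality bounds the leakage of any fixed permutation cipher, over all types at once, by the logarithm of an average of one function on the symmetric group.
2. *One average:* we need only the mean of this function and its value at the identity. Both ciphers are obtained together.
3. *Exponent:* (1) holds with $\mu=R_s-R$ for every $n$.

The tools are classical. Bounding Shannon information by a collision probability is the method of Bennett, Brassard, Crépeau and Maurer for privacy amplification [5]. The closest calculations are the channel resolvability bounds of Hayashi [6], Hou and Kramer [7, Eq. (9)], and Hayashi and Matsumoto [8]. Second moments of random subproducts in a group go back to Erdős and Rényi [9]; see [10] for nonabelian groups.

One could also reach (1) by applying a resolvability bound to the permuted copies of each source sequence. For the second cipher, that route needs pairwise independence, and it must allow for the all-zero key, whose permutation is not random. Our contribution is a direct argument that needs neither step, because it never uses the joint law of two permutations. Comparisons with Kang and Liu refer to [3]; we have not consulted the later journal version [11].

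Section II describes the system and the two ciphers. Section III, with the short calculation in Appendix A, proves the theorem without using any of the results cited above. Section IV concludes. Appendix B shows that the bound is sharp and is not needed for the theorem.

## II. The Reversed System and Its Permutation Ciphers

A permutation $\tau$ in the symmetric group $\mathcal S_n$ acts on a sequence by moving the symbol in position $i$ to position $\tau(i)$. Fix an arbitrary compression function $g:\mathcal X^n\to\{1,\dots,M\}$. A permutation cipher assigns a permutation $\pi_k$ to each key $k$. The ciphertext and its compressed version are
$$V^n=\pi_K(X^n),\qquad Z=g(V^n).$$

### A. Type I Cipher

A type I cipher is an arbitrary list $\pi_1,\dots,\pi_N\in\mathcal S_n$, stored in full.

### B. Type II Cipher

A type II cipher stores only $L=\lceil\log_2N\rceil$ permutations $\sigma_1,\dots,\sigma_L$. The keys are written as distinct binary strings $(k_1,\dots,k_L)$, and
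$$\pi_k=\sigma_L^{k_L}\cdots\sigma_2^{k_2}\sigma_1^{k_1}. \tag{2}$$
Kang and Liu adapted this construction from Ahlswede and Dueck [12] and Shulman [4]. Listing the products (2) turns a type II cipher into a type I cipher with the same leakage. It therefore suffices to prove (1) for type II.

### C. Compression Rate

The law of $X^n$ is invariant under permutations. Hence
$$\text{given any value of }K,\ V^n\text{ has the law of }X^n;\quad\text{moreover } P_{V^n}=P_{X^n}. \tag{3}$$
The receiver reconstructs $V^n$ from $Z$ and applies $\pi_K^{-1}$ to the result. An additive distortion is unchanged when both of its arguments are permuted in the same way. By (3), any rate-distortion code for $X^n$ therefore keeps its rate and its expected distortion in the reversed system, as observed in [3].

## III. Leakage of the Permutation Cipher

Let $q(x^n)>0$ be the fraction of the sequences in $\mathcal T(x^n)$ that $g$ maps to $g(x^n)$. For $\tau\in\mathcal S_n$, define the weighted collision probability
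$$c(\tau)=\mathsf E\left[\frac{\mathbf 1\{g(\tau(X^n))=g(X^n)\}}{q(X^n)}\right].$$
This function has two properties:
$$c(\mathrm{id})\le M,\qquad\qquad \frac1{n!}\sum_{\tau\in\mathcal S_n}c(\tau)=1. \tag{4}$$
For the first, condition on the type, so that $X^n$ is uniform on a type class. Each value that $g$ takes on this class contributes exactly $1$ to the mean of $1/q(X^n)$, and there are at most $M$ such values. For the second, a uniform $\tau$ makes $\tau(x^n)$ uniform on $\mathcal T(x^n)$, so for each $x^n$ the indicator has mean $q(x^n)$.

**Lemma 1.** *Every permutation cipher $\pi_1,\dots,\pi_N$ satisfies*
$$I(X^n;Z\mid P_{X^n})\le\ln S,\qquad\text{where}\quad S=\frac1{N^2}\sum_{k,l=1}^N c(\pi_l\pi_k^{-1}).$$

The proof, in Appendix A, writes the leakage as the expected logarithm of a likelihood ratio and moves the expectation inside the logarithm. In the sum, $k$ is the true key and $l$ is a key that might produce the same output.

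We now evaluate $S$ for a type II cipher in which $\sigma_1,\dots,\sigma_L$ are independent and uniform on $\mathcal S_n$. Two keys $k\ne l$ differ in some bit $i$, so $\sigma_i$ occurs exactly once in the word $\pi_l\pi_k^{-1}$. When the other $\sigma_j$ are fixed, this word is $\alpha\sigma_i^{\pm1}\beta$ for fixed permutations $\alpha$ and $\beta$. It is therefore uniform on $\mathcal S_n$.

By (4), each of the $N(N-1)$ terms with $k\ne l$ has mean $1$, and each of the $N$ terms with $k=l$ is at most $M$. Thus
$$\mathsf E\,S\le\frac{N(N-1)+NM}{N^2}=1+\frac{M-1}{N}. \tag{5}$$
Some choice of $\sigma_1,\dots,\sigma_L$ makes $S$ at most its mean. Applying Lemma 1 to this choice, and using $\ln(1+u)\le u$, proves the theorem.

**Theorem 1.** *Let $X^n$ be i.i.d. on a finite alphabet $\mathcal X$. For all positive integers $n,M,N$ and every $g:\mathcal X^n\to\{1,\dots,M\}$, there is a type II permutation cipher with $N$ keys, and hence also a type I cipher with $N$ keys, such that*
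$$I\big(X^n;g(\pi_K(X^n))\,\big|\,P_{X^n}\big)\le\ln\Big(1+\frac{M-1}{N}\Big)<\frac MN=e^{-n(R_s-R)}.$$
*In particular, if $R_s>R$, then (1) holds with $\mu=R_s-R$.*

*Remark 1.* The cipher can be chosen without knowing $P_X$, at a polynomial cost. The proof used only that the law of $X^n$ is invariant under permutations. Apply it to the source that picks one of the $t\le(n+1)^{|\mathcal X|}$ types uniformly, and then picks a sequence of that type uniformly. The resulting cipher leaks at most $tM/N$ on each type class. Its leakage given the type is therefore at most $tM/N$ for every $P_X$. The cipher still depends on $g$.

*Remark 2.* As in the random ciphers of [3], the list $\pi_1,\dots,\pi_N$ may contain repetitions. They can be avoided at the cost of a factor $2$ once $N^2\le n!$, which holds for large $n$ at any fixed key rate. A repetition then has probability at most $\binom N2/n!<1/2$. Also $S\ge1$ by Lemma 1, so (5) and Markov's inequality give $\Pr(S-1\ge 2M/N)<1/2$. Some choice avoids both events.

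The next lemma shows how little the argument loses.

**Lemma 2.** *For the same source, every $n$ and all $M\le N$, there is a function $g:\mathcal X^n\to\{1,\dots,M\}$ for which every permutation cipher with $N$ keys satisfies*
$$I(X^n;Z\mid P_{X^n})\ge\frac{M-1}{2eN}\,\Pr\big(|\mathcal T(X^n)|\ge eN\big).$$

The proof is in Appendix B. Suppose that $0<R<R_s<H(X)$, where $H(X)$ is the entropy of one source symbol. The standard bound $|\mathcal T(x^n)|\ge(n+1)^{-|\mathcal X|}e^{nH(P_{x^n})}$ [13, Chap. 2] and the law of large numbers show that the probability in Lemma 2 tends to $1$. In this range, Theorem 1 is thus optimal up to a constant factor for the worst $g$ and large $n$. A particular $g$, such as a good rate-distortion code, may allow smaller leakage.

## IV. Conclusion

For an i.i.d. source and a given compression function, the leakage of a permutation cipher given the type is controlled by collisions between pairs of keys. Equal keys contribute at most $M/N$ in total. Distinct keys of a random type II cipher have a uniform quotient, so on average they collide only as often as chance requires. These two facts give the theorem of Kang and Liu for both ciphers, at every block length, with exponent $R_s-R$.

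## Appendix A: Proof of Lemma 1

Let $p(z\mid X^n)$ and $p(z\mid P_{X^n})$ be the conditional probabilities of $Z=z$ given the source sequence and given its type. We evaluate both at the observed value $Z=g(V^n)$. Counting keys gives the first formula below. The second holds because, by (3), $V^n$ is uniform on the type class given $P_{X^n}$:
$$p(Z\mid X^n)=\frac1N\sum_{l=1}^N\mathbf 1\{g(\pi_l(X^n))=g(V^n)\},\qquad p(Z\mid P_{X^n})=q(V^n).$$
Since the type is a function of $X^n$,
$$
\begin{aligned}
I(X^n;Z\mid P_{X^n})&=\mathsf E\ln\frac{p(Z\mid X^n)}{p(Z\mid P_{X^n})}\\
&\le\ln\left(\frac1N\sum_{l=1}^N\mathsf E\left[\frac{\mathbf 1\{g(\pi_l\pi_K^{-1}(V^n))=g(V^n)\}}{q(V^n)}\right]\right)\\
&=\ln\left(\frac1{N^2}\sum_{k,l=1}^Nc(\pi_l\pi_k^{-1})\right).
\end{aligned}
$$
The second line uses Jensen's inequality and $X^n=\pi_K^{-1}(V^n)$. The third follows by conditioning on $K=k$ and using (3). ∎

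## Appendix B: Proof of Lemma 2

For each type class $\mathcal T$ with $|\mathcal T|\ge eN$, put
$$s=\Big\lfloor\frac{|\mathcal T|}{eN}\Big\rfloor\ge\frac{|\mathcal T|}{2eN}.$$
Since $M\le N$, the class contains $M-1$ disjoint sets of size $s$. Let $g$ equal $j$ on the $j$th set of each such class, and let $g$ equal $M$ on all other sequences.

Fix any permutation cipher and condition on $X^n\in\mathcal T$ for one of these classes. By (3), each output $j<M$ has probability $s/|\mathcal T|$. Such an output is consistent with at most $Ns\le|\mathcal T|/e$ source sequences, so it leaves entropy at most $\ln|\mathcal T|-1$. The output $M$ leaves entropy at most $\ln|\mathcal T|$, which is the entropy before $Z$ is observed. Hence
$$I(X^n;Z\mid X^n\in\mathcal T)\ge\frac{(M-1)s}{|\mathcal T|}\ge\frac{M-1}{2eN}.$$
The leakage on every other class is nonnegative, and averaging over the type completes the proof. ∎
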